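# CRAMÉR TYPE DEVIATIONS FOR PARTIALLY SELF-NORMALIZED MARTINGALES: THE PRICE OF DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalize a sum by the square root of a positively weighted combination of its sum of squares and its variance. We ask whether independence of the summands still matters once their total conditional variance is non-random. It does, by a power of the threshold. After a suitable scaling of the weights, the largest tail probability at $x\ge1$ has exact order $1-\Phi(x)$ over independent centered summands with finite variances, and exact order $x^{\vartheta}(1-\Phi(x))$ over square integrable martingales with non-random total conditional variance. The exponent $\vartheta$ is explicit and takes every value in $(0,1)$ as the weights vary. It equals $1/3$ for the weights $(1/3,2/3)$. For these weights we also prove a Cramér type theorem for martingales. With constant conditional variances and bounded conditional fourth moments, it holds in the optimal range $o(n^{1/4})$, whatever the conditional skewness.

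**Mathematics Subject Classification.** 60F10, 60G42, 60E15.

*Keywords and phrases.* Moderate deviation, martingale, self-normalization, missing factor.

## 1. INTRODUCTION AND MAIN RESULTS

Let $\{\xi_i,\mathcal F_i,1\le i\le n\}$ be square integrable martingale differences, and put $d_i^2=E(\xi_i^2|\mathcal F_{i-1})$ and
$$S_n=\sum_{i=1}^n\xi_i,\qquad V_n^2=\sum_{i=1}^n\xi_i^2,\qquad D_n^2=\sum_{i=1}^nd_i^2,\qquad B_n^2=ES_n^2>0.$$
On the way to their Cramér type theorem for Studentized U-statistics, Lai, Shao and Wang [12, Lem. 3.1] proved that
$$P\big(|S_n|\ge x(V_n^2+2D_n^2+3B_n^2)^{1/2}\big)\le\sqrt2\,e^{-x^2/8}.\tag{1.1}$$
For independent summands they deduced [12, (3.5)]
$$P\big(|S_n|\ge x(V_n^2+5B_n^2)^{1/2}\big)\le\sqrt2\,e^{-x^2/8}.\tag{1.2}$$
Independence enters this deduction only through the identity $D_n=B_n$. Is that all independence is worth, when tails are measured on the Cramér scale, by their ratio to a normal tail?

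Earlier inequalities do not decide this. Delyon [8] showed that $\exp\{\lambda S_n-\lambda^2(V_n^2+2D_n^2)/6\}$ is a supermartingale. Together with the mixture method of de la Peña, Klass and Lai [6] and de la Peña and Pang [7], this improves the bounds (1.1) and (1.2) to $3^{-1/3}x^{-2/3}e^{-x^2}$; see [3, (3.64)]. Bercu and Touati [4] treated other weights. These results do not distinguish independent sums from martingales with $D_n=B_n$. For bounded increments, the factor $1/x$ missing from exponential bounds (Talagrand [14]) can be restored for martingales as well as for independent sums; see Bentkus [2] and Pinelis [13]. We show that for the ratio in (1.2) the two cases separate.

Fix $a>0$ and define
$$y(u)=u-\frac{au^2}2,\qquad h(u,p)=\frac{e^{(1+p)y(u)}-1-(1+p)u}{u^2},\qquad b=2\max_{u\in\mathbb R}h(u,0),$$
where $h$ is extended by continuity to $u=0$. Thus $b$ is the least constant for which $e^{y(u)}\le1+u+bu^2/2$ on $\mathbb R$. By Lemma 2.1 below, the maximum is attained at a unique point $u_*$. Put
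$$A_n^2=aV_n^2+bB_n^2,\qquad \vartheta=\frac{h_{up}^2}{h_{up}^2-h_{uu}h_{pp}}\bigg|_{(u_*,0)}.\tag{1.3}$$
Since $b$ is continuous, positive and nonincreasing in $a$, every normalizer $V_n^2+cB_n^2$ with $c>0$ is a multiple of $A_n^2$ for exactly one $a$.

Let $\pi_I(x)$ be the supremum of $P(S_n\ge xA_n)$ over all $n$ and all independent centered summands with finite variances. Let $\pi_M(x)$ be the supremum over all $n$ and all martingale differences with $D_n=B_n$ a.s. We write $\asymp$ when the ratio of the two sides lies between positive constants depending only on $a$.

**Theorem 1.1.** *For every $a>0$ and all $x\ge1$,*
$$\pi_I(x)\asymp1-\Phi(x),\qquad \pi_M(x)\asymp x^{\vartheta}\,(1-\Phi(x)).\tag{1.4}$$
*The first order is attained by i.i.d. two-point variables. The second is attained by martingale differences with two-point conditional laws and $d_i^2=1$ for all $i$. The exponent satisfies $0<\vartheta<1$ for every $a$, and takes every value in $(0,1)$.*

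The constants can be written out. For $r\in\mathbb R$ let $q=r\coth(r/2)-2$ and $w=4-r^2/\sinh^2(r/2)$. Then each $a>0$ corresponds to exactly one $r$, and
$$u_*=r+q,\qquad a=\frac{2q}{u_*^2},\qquad b=\frac{2(e^r-1-u_*)}{u_*^2},\qquad \vartheta=\frac{w^2}{2u_*\{q(2+u_*)-w\}}.\tag{1.5}$$
Two cases deserve mention.

(i) Delyon's weights $a=1/3$, $b=2/3$ arise in the limit $r=0$. They are the only ones with $a+b=1$, and they give
$$\pi_M(x)\asymp x^{1/3}(1-\Phi(x)).$$

(ii) The ratio in (1.2) corresponds to $b=5a$, that is, $r\approx1.69$. Its largest tail has order $x^{-1}e^{-\kappa_0x^2}$ for independent sums and $x^{\vartheta-1}e^{-\kappa_0x^2}$ for martingales with $D_n=B_n$. Here $\kappa_0=1/(2a)\approx2.53$ and $\vartheta\approx0.15$.

Heuristically, the factor $1/x$ is the chance that an exponentially tilted random walk, with variance of order $x^2$, ends in a window of unit length. A martingale can steer towards this window by changing its conditional skewness. The push is linear in the change while the cost is quadratic, so a constant factor is gained on each dyadic time scale. Anomalous powers are known for martingales whose conditional *variance* is controlled; see Gurel-Gurevich, Peres and Zeitouni [11] and Armstrong and Zeitouni [1]. Here the conditional variance is frozen.

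Our second theorem gives the range in which steering has no effect.

**Theorem 1.2.** *Let $A_n^2=(V_n^2+2B_n^2)/3$. Assume that $D_n=B_n$ and $E(\xi_i^4|\mathcal F_{i-1})\le\epsilon^2B_n^2d_i^2$ a.s. for all $i$. Then, as $\epsilon\to0$,*
$$P(S_n\ge xA_n)=(1-\Phi(x))[1+o(1)]\tag{1.6}$$
*uniformly in $x\in[0,o(\epsilon^{-1/2})]$ and over all such martingales.*

If $d_i^2=1$ and the conditional fourth moments are bounded, the range is $o(n^{1/4})$. It cannot be enlarged. For Rademacher summands $A_n=B_n$, and by Cramér's classical expansion the ratio to the normal tail at $x=cn^{1/4}$ tends to $e^{-c^4/12}$.

For the fully self-normalized martingale $S_n/V_n$, Fan, Grama, Liu and Shao [9] obtained the range $o(n^{1/6})$ under conditional third moment assumptions. For independent summands, the cancellation of skewness at $a=1/3$ can be read from the expansion of Gao, Shao and Shi [10]. The point of Theorem 1.2 is that the cancellation survives when the skewness depends arbitrarily on the past.

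Section 2 derives both theorems from two propositions, which are proved in Section 3.

## 2. PROOFS OF THEOREMS

Below, $c$ and $C$ are positive constants depending only on $a$. The function $h$ is entire. For real $u$ and complex $|p|\le1/2$, each of its partial derivatives is bounded, and $h\to0$ uniformly as $|u|\to\infty$.

**Lemma 2.1.** *The function $h(\cdot,0)$ has a unique maximizer $u_*$, and $h_{uu}<0<h_{pp}$ at $(u_*,0)$. The formulas (1.5) hold, and $\vartheta$ has range $(0,1)$.*

*Proof.* Since $2h(-2,0)>1/2$, the maximum is attained and $m(u)=1+u+bu^2/2$ is positive. The function $\ell=\log m-y$ is nonnegative, and it vanishes exactly at $0$ and at the maximizers. As in [4, Lem. A.1], we use that $m\ell'$ is a cubic polynomial.

Let $a=1/3$. The trial value $b=2/3$ gives $m\ell'=u^3/9$, and $h(0,0)=1/3$. Hence $b=2/3$ and $u_*=0$. Taylor expansion at $(0,0)$ gives $h_p=5/6$, $h_{pp}=1$, $h_{up}=1/6$ and $h_{uu}=-1/18$. Thus $\vartheta=1/3$.

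Let $a\ne1/3$. Then $h_u(0,0)=(1-3a)/6\ne0$, so $b>1-a$ and any maximizer $u_*$ is nonzero. The cubic vanishes at $0$, at $u_*$ and at a point between them. These zeros are therefore simple and there are no others. It follows that $u_*$ is unique and $\ell''(u_*)>0$, whence $h_{uu}(u_*,0)<0$.

Write $u=u_*$, $r=y(u)$ and $q=u-r=au^2/2$. We have $r\ne0$, since otherwise $h(u,0)=-a/2$. Eliminating $b$ from $e^r=1+u+bu^2/2$ and $e^r(1-au)=1+bu$ gives
$$e^rN=2+u,\qquad N=2+q-r.$$
This says that $q=r\coth(r/2)-2$. In particular $N>0$ and $w=(2+u)(r-q)-2u$. Differentiating $h$ and substituting, we find at $(u_*,0)$
$$h_{pp}=\frac{(2+u)r^2}{u^2N},\qquad h_{up}=\frac{rw}{u^3N},\qquad h_{uu}=\frac{w(r-q)-2qu}{u^4N}.$$
This proves (1.5). As $w>0$, it also proves $0<\vartheta<1$.

By uniqueness of the maximizer, $a\mapsto r$ is continuous. Its left inverse $2q/(r+q)^2$ is continuous and positive on all of $\mathbb R$, so it maps $(0,\infty)$ bijectively onto $\mathbb R$. Finally, (1.5) shows that $\vartheta\to0$ as $r\to\infty$ and $\vartheta\to1$ as $r\to-\infty$. $\square$

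Set
$$\mu=h_p(u_*,0),\qquad\gamma=\mu-b/2,\qquad\alpha=(1-\vartheta)/2.$$
Then $\gamma>0$: it equals $1/2$ if $a=1/3$, and $(re^r-e^r+1)/u_*^2$ otherwise. For martingale differences $u_1,\dots,u_n$, write
$$\sigma_i^2=E(u_i^2|\mathcal F_{i-1}),\qquad t_k=\sum_{i\le k}\sigma_i^2,\qquad Z_k=\sum_{i\le k}y(u_i).$$

**Proposition 2.2.** *There is $p_0\in(0,1/2)$, depending only on $a$, with the following properties.*

(i) *If $t_n\le T$ a.s., then for all $z\in\mathbb R$ and $|p|\le p_0$,*
$$P(Z_n\ge z)\le C(1+T)^{-\alpha}\exp\{-z+bT/2-p(z-\mu T)+CTp^2\}.\tag{2.1}$$

(ii) *If the $u_i$ are independent and $t_n=T$, then (2.1) holds with $\alpha$ replaced by $1/2$.*

(iii) *For every $T\ge C$ there are $n$ and martingale differences with two-point conditional laws and $\sigma_i^2=T/n$ such that*
$$P(Z_n\ge\mu T)\ge cT^{-\alpha}e^{-\gamma T}.$$
*With $\alpha$ replaced by $1/2$, they can be taken i.i.d.*

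**Proposition 2.3.** *Let $a=1/3$, $t_n=T\ge1$ a.s. and $E(u_i^4|\mathcal F_{i-1})\le\delta^2\sigma_i^2$. Put $L_k=\exp(Z_k-t_k/3)$ and $\zeta_k=Z_k-5t_k/6$. If $\delta\sqrt T$ is at most a sufficiently small absolute constant, then*
$$\sup_zE[L_n;\,|\zeta_n-z|\le1]\le CT^{-1/2},\qquad |EL_nf(\zeta_n)-Ef(W_T)|\le C_f\,\delta$$
*for every smooth compactly supported $f$, where $W$ is a standard Brownian motion.*

In both proofs below we scale so that $B_n=1$, and write $\mathcal E_x=\{S_n\ge xA_n\}$. With $u_i=\lambda\xi_i$ and $T=\lambda^2$,
$$Y_\lambda:=\lambda S_n-\lambda^2A_n^2/2=Z_n-bT/2.$$
For every $\lambda>0$,
$$\{Y_\lambda\ge x^2/2\}\subset\mathcal E_x=\{Y_\lambda\ge x^2/2-(x-\lambda A_n)^2/2\}.\tag{2.2}$$

*Proof of Theorem 1.1.* By monotonicity in $x$, it suffices to consider large $x$. Let $\lambda_0=x/\sqrt{2\gamma}$. The lower bounds follow from (2.2) and Proposition 2.2(iii) with $T=\lambda_0^2$, because $\{Z_n\ge\mu T\}=\{Y_{\lambda_0}\ge x^2/2\}$.

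For the upper bounds, Markov's inequality gives $P(A_n^2>(a+b)e^{x^2})\le e^{-x^2}$. Outside this event, the interval $I=[(x-1)/A_n,\,x/A_n]$ lies in
$$\Lambda=\big[(a+b)^{-1/2}e^{-x^2/2},\ x/\sqrt b\,\big].$$
The interval $I$ has $d\lambda/\lambda$-measure at least $1/x$. On $\mathcal E_x$ we have $Y_\lambda\ge(x^2-1)/2$ for all $\lambda\in I$. Therefore
$$P(\mathcal E_x)\le e^{-x^2}+x\int_\Lambda P\big(Y_\lambda\ge(x^2-1)/2\big)\frac{d\lambda}\lambda.\tag{2.3}$$

Apply (2.1) with $z=(x^2-1+b\lambda^2)/2$, so that $z-\mu T=\gamma(\lambda_0^2-\lambda^2)-1/2$. Choosing $p=c(\lambda_0^2-\lambda^2)/x^2$ with $c$ small gives, for $\lambda\in\Lambda$,
$$P\big(Y_\lambda\ge(x^2-1)/2\big)\le C(1+\lambda^2)^{-\alpha}e^{-x^2/2-c(\lambda-\lambda_0)^2}.$$
For each $\eta>0$, the range $|\lambda-\lambda_0|\ge\eta x$ thus contributes to (2.3) at most
$$Cx^3e^{-x^2/2-c\eta^2x^2}.\tag{2.4}$$
The range $|\lambda-\lambda_0|\le\lambda_0/2$ contributes at most $Cx^{-2\alpha}e^{-x^2/2}\asymp x^\vartheta(1-\Phi(x))$. For independent summands, Proposition 2.2(ii) replaces $\alpha$ by $1/2$. This proves (1.4), and the claims about $\vartheta$ are in Lemma 2.1. $\square$

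*Proof of Theorem 1.2.* Consider any sequence of martingales and thresholds with $\epsilon\to0$ and $\rho:=\epsilon x^2\to0$. Along subsequences where $x$ is bounded, (1.6) follows from the martingale central limit theorem, since $E(V_n^2-1)^2\le\sum E\xi_i^4\le\epsilon^2$. We may therefore assume $x\to\infty$.

Take $u_i=x\xi_i$, $T=x^2$ and $\delta=\epsilon x$, so that $\delta\sqrt T=\rho$. By Proposition 2.3, the measures $\sqrt{2\pi T}\,E[L_n;\zeta_n\in\cdot\,]$ converge vaguely to Lebesgue measure and are uniformly bounded on unit intervals. Since $\log L_n=Y_x=\zeta_n+x^2/2$, for fixed $\eta\ge0$ we get
$$P(Y_x\ge x^2/2-\eta)=e^{-x^2/2}E[L_ne^{-\zeta_n};\zeta_n\ge-\eta]\sim e^{\eta}(1-\Phi(x)).\tag{2.5}$$
Taking $\eta=0$ and using (2.2) gives the lower bound in (1.6).

Let $R=\sum(u_i^2-\sigma_i^2)=3x^2(A_n^2-1)$. By (2.2), on $\mathcal E_x$ we have
$$Y_x\ge x^2/2-R^2/(18x^2).$$
Fix $\eta\in(0,1)$ and split $\mathcal E_x$ into three parts.

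The part where $|R|<\eta x$ has probability at most $(e^\eta+o(1))(1-\Phi(x))$, by (2.5).

Next, for $\theta=\pm1/12$, Taylor's formula gives $e^{y(u)+\theta u^2}\le1+u+(1/3+\theta)u^2+C|u|^3$ on $\mathbb R$. Also $E(|u_i|^3|\mathcal F_{i-1})\le\delta\sigma_i^2$. Successive conditioning yields
$$Ee^{Y_x\pm R/12}\le e^{C\delta T}=e^{C\rho x}.$$
On the part where $\eta x\le|R|\le3x^2/4$, we have $Y_x+|R|/12\ge x^2/2+\eta x/24$. Its probability is therefore at most $2e^{-x^2/2-\eta x/24+C\rho x}=o(1-\Phi(x))$.

On the remaining part, $|A_n^2-1|>1/4$. For large $x$, the interval $I$ then lies in $\{|\lambda-x|\ge x/20\}$. Since $\lambda_0=x$, the argument for (2.3) and (2.4) bounds its probability by $o(1-\Phi(x))$. Letting $\eta\to0$ completes the proof. $\square$

## 3. PROOFS OF PROPOSITIONS 2.2 AND 2.3

By Lemma 2.1 and the implicit function theorem, if $p_0$ is small and $|p|\le p_0$, then $h(\cdot,p)$ has a unique maximizer $u(p)$, which is smooth in $p$. Put $H(p)=h(u(p),p)$ and $d=\min\{1,|u-u(p)|\}$. Then
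$$h(u,p)\le H(p)-cd^2\qquad(u\in\mathbb R).\tag{3.1}$$
Moreover $H(0)=b/2$, $H'(0)=\mu$ and $H''(0)=h_{pp}-h_{up}^2/h_{uu}$ at $(u_*,0)$. With $v=h_{pp}(u_*,0)$, we obtain
$$\alpha=\frac v{2H''(0)},\qquad h_{pp}(u,p)=\frac{y(u)^2e^{(1+p)y(u)}}{u^2}=v+O(|p|+d).\tag{3.2}$$

Let $H_\pm(p)=H(p)\pm|p|^3$. Shrink $p_0$ so that $H_\pm''\ge c$ and $H_\pm\ge b/3$ on $[-p_0,p_0]$. Define, by the Hopf–Lax formula,
$$g_\pm(\zeta,\tau)=\min_{|p|\le p_0}\{p\zeta+\tau H_\pm(p)\},\qquad F_\pm(\zeta,\tau)=\tau^{-\alpha}\exp\{\zeta+g_\pm(\zeta,\tau)\mp2C_1\tau^{-1/2}\},$$
where $C_1$ is fixed below. For either sign, let $p=p(\zeta,\tau)$ be the minimizer. It solves $H_\pm'(p)=-\zeta/\tau$ when this is possible, and is an endpoint otherwise. Hence:

- $g_\pm$ is concave in $\zeta$, with $\partial_\zeta g_\pm=p$ and $\partial_\tau g_\pm=H_\pm(p)$;
- $p$ is locally Lipschitz, with $|\partial_\zeta p|+|\partial_\tau p|\le C/\tau$;
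- $\partial_\zeta p=-1/(\tau H_\pm''(p))$ wherever $|p|<p_0$.

For $u\ne0$, define $K_\pm$ and $J_\pm(u)$ by
$$K_\pm=\partial_\tau\log F_\pm=H_\pm(p)-\frac\alpha\tau\pm\frac{C_1}{\tau^{3/2}},\qquad\frac{F_\pm(\zeta+y(u),\tau)}{F_\pm(\zeta,\tau)}=1+(1+p)u+u^2J_\pm(u).$$

**Lemma 3.1.** *There are $C_1$ and $\tau_*>1$ such that, for all $\zeta$ and all $\tau\ge\tau_*$:*

(a) $J_+(u)\le K_+$ *for every* $u\ne0$;

(b) $J_-(u)\ge K_-$ *whenever $u\ne0$ and* $|u-u(p)|\le1/\tau$;

(c) $F_+$ *is increasing in $\zeta$, and is increasing and convex in $\tau$.*

*Proof.* Write $y=y(u)$ and $\omega=g_\pm(\zeta,\tau)+py-g_\pm(\zeta+y,\tau)\ge0$. Then
$$J_\pm(u)=h(u,p)-G,\qquad G=u^{-2}e^{(1+p)y}(1-e^{-\omega})\ge0,$$
and $G$ does not depend on $C_1$. For bounded $u$ we have $\omega\le Cy^2/\tau$, so $G\le C/\tau$.

Suppose that $d<1$, $|p|\le p_0/2$ and $\tau$ is large. Between $\zeta$ and $\zeta+y$, the minimizer stays within $C/\tau$ of $p$, and so remains interior. Integrating $\partial_\zeta p$ twice gives
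$$\omega=\frac{y^2}{2\tau H''(0)}\{1+O(|p|+1/\tau)\}.$$
By (3.2),
$$|G-\alpha/\tau|\le C(|p|+d+1/\tau)/\tau.\tag{3.3}$$
With a larger $C$, (3.3) also holds when $d<1$ and $|p|>p_0/2$, because $0\le G\le C/\tau$. Its lower bound on $G$ holds when $d=1$ as well, because $G\ge0$.

Now use $Cd/\tau\le cd^2+C'\tau^{-2}$ and $C|p|/\tau\le|p|^3+C'\tau^{-3/2}$. With (3.1), they give
$$J_+(u)\le H_+(p)-\alpha/\tau+C\tau^{-3/2}.$$
If $d\le1/\tau$, then $h(u,p)\ge H(p)-C\tau^{-2}$, and (3.3) gives
$$J_-(u)\ge H_-(p)-\alpha/\tau-C\tau^{-3/2}.$$
Thus (a) and (b) hold for a suitable $C_1$.

With $C_1$ fixed, we have $|\partial_\tau K_\pm|\le C/\tau$, and $K_+\ge b/4$ for large $\tau$. Hence $\partial_\tau^2F_+=F_+(K_+^2+\partial_\tau K_+)\ge0$ a.e. once $\tau\ge\tau_*$ is large enough. Since also $1+p>0$, (c) follows. $\square$

*Proof of Proposition 2.2.* (i) Let $\tau_k=\tau_*+T-t_k$. This sequence is predictable and $\tau_k\ge\tau_*$. With $\zeta=Z_{k-1}-z$, parts (a) and (c) of Lemma 3.1 give
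$$E[F_+(Z_k-z,\tau_k)|\mathcal F_{k-1}]\le F_+(\zeta,\tau_k)+\sigma_k^2\,\partial_\tau F_+(\zeta,\tau_k)\le F_+(\zeta,\tau_{k-1}).$$
By monotonicity of $F_+$,
$$F_+(0,\tau_*)\,P(Z_n\ge z)\le F_+(-z,T+\tau_*).$$
For any $|p|\le p_0$, we have $g_+(-z,T+\tau_*)\le-pz+T(b/2+\mu p+Cp^2)+C$. This proves (2.1).

(ii) Let $p$ and $s$ be real with $|p|,|s|\le p_0$. Taylor's formula, (3.1) and (3.2) give
$$\operatorname{Re}h(u,p+is)\le H(p)-cd^2-\tfrac12s^2(v-C|p|-Cd)+C|s|^3.$$
If $p_0$ is small, the right side is at most $Q:=H(p)-vs^2/4$, and $Q\ge b/4$. Consider
$$\varphi_j=Ee^{(1+p+is)y(u_j)}=1+Eu_j^2h(u_j,p+is).$$
It differs from its positive value at $s=0$ by at most $C|s|\sigma_j^2$, which is at most $Q\sigma_j^2$ for small $p_0$. Hence $|\operatorname{Re}\varphi_j|\le1+Q\sigma_j^2$ and $|\operatorname{Im}\varphi_j|\le Q\sigma_j^2$, so
$$|\varphi_j|^2\le1+2Q\sigma_j^2+2Q^2\sigma_j^4\le e^{2Q\sigma_j^2}.$$
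Esseen's concentration inequality states that a finite measure $\nu$ satisfies $\sup_z\nu[z,z+1]\le C(p_0)\int_{-p_0}^{p_0}|\hat\nu(s)|\,ds$. Applying it to $\nu=E[e^{(1+p)Z_n};Z_n\in\cdot\,]$, we obtain
$$P(z\le Z_n\le z+1)\le C(1+T)^{-1/2}e^{-(1+p)z+TH(p)}.$$
Summing over $z,z+1,\dots$ proves (ii).

(iii) Let $z=\mu T+K$, where $K\ge1$ is a constant chosen below, and suppose $T\ge K^2$. Put $\sigma^2=T/n$ and $\tau_k=\tau_*+T-k\sigma^2$. Given the past, let $p$ be the minimizer for $g_-$ at $(Z_{k-1}-z,\tau_k)$. Let $\kappa=u(p)+1/\tau_k$ if $u(p)\ge0$, and $\kappa=u(p)-1/\tau_k$ otherwise. Give $u_k$ the conditional law
$$\frac{\sigma^2}{\kappa^2+\sigma^2}\,\delta_\kappa+\frac{\kappa^2}{\kappa^2+\sigma^2}\,\delta_{-\sigma^2/\kappa},\tag{3.4}$$
which has mean $0$ and variance $\sigma^2$.

Keep $T$ fixed and let $n$ be large. We have $|\kappa|\ge1/(T+\tau_*)$, and $J_-$ is uniformly bounded on bounded sets of $u$. Lemma 3.1(b) therefore gives
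$$E[u_k^2J_-(u_k)|\mathcal F_{k-1}]\ge\sigma^2K_--C_Tn^{-2}.$$
Also $F_-(\zeta,\tau_{k-1})/F_-(\zeta,\tau_k)=1+\sigma^2K_-+O(\sigma^4)$, where $\zeta=Z_{k-1}-z$. Consequently
$$E[F_-(Z_k-z,\tau_k)|\mathcal F_{k-1}]\ge(1-C_Tn^{-2})\,F_-(Z_{k-1}-z,\tau_{k-1}).$$

Since $H_-(p)\ge b/2+\mu p+cp^2$ and $T\ge K^2$, we have $g_-(-z,T+\tau_*)\ge bT/2-C$. For large $n$ it follows that
$$EF_-(Z_n-z,\tau_*)\ge\tfrac12F_-(-z,T+\tau_*)\ge c_1\Theta,\qquad\Theta=T^{-\alpha}e^{-z+bT/2},\tag{3.5}$$
where $c_1$ does not depend on $K$.

On the other hand, $F_-(\zeta,\tau_*)\le Ce^{\zeta-p_0|\zeta|}$. Part (i) with $p=0$ gives $P(Z_n-z\ge j)\le C\Theta e^{-j}$ for every integer $j$. Summing over unit intervals,
$$E[F_-(Z_n-z,\tau_*);\,|Z_n-z|>K]\le Ce^{-p_0K}\Theta.$$
Fix $K$ so that this is at most $c_1\Theta/2$. Then (3.5) yields
$$P(Z_n\ge\mu T)\ge P(|Z_n-z|\le K)\ge ce^{-K}\Theta\ge c'T^{-\alpha}e^{-\gamma T}.$$

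It remains to give the i.i.d. examples. For $a=1/3$, take $u_i=\pm\sqrt{T/n}$ with equal probabilities. Then $P(Z_n\ge5T/6)\to1-\Phi(\sqrt T)$.

For $a\ne1/3$, use (3.4) with $\kappa=u_*$. As $n\to\infty$, $Z_n$ converges in law to $r\Pi-u_*m$, where $\Pi$ is Poisson with mean $m=T/u_*^2$. This limit exceeds $\mu T$ exactly when $r(\Pi-me^r)>0$. By Stirling's formula, applied at the nearest integer on the appropriate side of $me^r$, that event has probability at least
$$cm^{-1/2}e^{-m(re^r-e^r+1)}\ge c'T^{-1/2}e^{-\gamma T}.\qquad\square$$

*Proof of Proposition 2.3.* We use Lindeberg's method with a self-bounding step, in the spirit of Bolthausen [5]. The assumptions imply $\sigma_i\le\delta\le1$ and $E(|u_i|^3|\mathcal F_{i-1})\le\delta\sigma_i^2$. For $0\le s\le T$, let $k(s)=\max\{k:t_k\le s\}$. This is a stopping time, and $0\le s-t_{k(s)}\le1$. Since $L_k$ is a supermartingale,
$$M:=\sup_{s\le T,\ z\in\mathbb R}(1+s)^{1/2}E[L_{k(s)};\,|\zeta_{k(s)}-z|\le1]<\infty.$$

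Let $\chi(\zeta,\tau)=Ef(\zeta+W_\tau)$ and $\partial=\partial_\zeta$. The Gaussian kernel gives, for $0\le j\le4$,
$$|\partial^j\chi(\zeta,\tau)|\le C_f(1+\tau)^{-(1+j)/2}e^{-|\zeta|/\sqrt{1+\tau}}.\tag{3.6}$$
Fix $t\le T$ and $z$. For $k\le k(t)$, put $X_k=L_k\,\chi(\zeta_k-z,t-t_k)$. With $\zeta=\zeta_{k-1}-z$ and $\tau=t-t_{k-1}$, we have $X_k=L_{k-1}\Psi(u_k,\sigma_k^2)$ and $X_{k-1}=L_{k-1}\Psi(0,0)$, where
$$\Psi(u,\varsigma)=e^{y(u)-\varsigma/3}\,\chi(\zeta+y(u)-5\varsigma/6,\ \tau-\varsigma).$$
At $u=0$, direct differentiation and the heat equation give
$$\tfrac12\Psi_{uu}=-\Psi_\varsigma,\qquad\Psi_{uuu}=e^{-\varsigma/3}\,\partial(1+\partial)^2\chi.$$
The third derivative contains no undifferentiated $\chi$. This is where $a=1/3$ is used.

For $s\in[t_{k-1},t_k)$, define
$$e_s(\zeta)=(1+t-s)^{-1/2}\exp\Big\{-\frac{|\zeta|}{2\sqrt{1+t-s}}\Big\}.$$
The function $(1+|u|)^4e^{y(u)+|y(u)|/2}$ is bounded. Hence (3.6) gives, for all $u$ and all $0\le\varsigma\le\sigma_k^2$,
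$$|\Psi_{uuuu}(u,\varsigma)|+|\Psi_{\varsigma\varsigma}(0,\varsigma)|\le C_fe_s(\zeta),\qquad|\Psi_{uuu}(0,\varsigma)|\le C_f(1+t-s)^{-1/2}e_s(\zeta).$$
Expand $\Psi(u_k,\sigma_k^2)$ to third order in $u_k$, and expand $\Psi(0,0)$ to first order about $\varsigma=\sigma_k^2$. On $\{t_k\le t\}$ we obtain
$$|E(X_k|\mathcal F_{k-1})-X_{k-1}|\le C_fL_{k-1}\int_{t_{k-1}}^{t_k}\{\delta(1+t-s)^{-1/2}+\delta^2\}\,e_s(\zeta_{k-1}-z)\,ds.$$

In this integral $k(s)=k-1$. Summing over unit intervals shows that $EL_{k(s)}e_s(\zeta_{k(s)}-z)\le CM(1+s)^{-1/2}$. Since $\delta\sqrt T\le1$, it follows that
$$|EX_{k(t)}-\chi(-z,t)|\le C_fM\int_0^t\frac{\delta(1+t-s)^{-1/2}+\delta^2}{(1+s)^{1/2}}\,ds\le C_f'M\delta.\tag{3.7}$$

First apply (3.7) to one fixed $f\ge0$ for which $\chi(\zeta,\tau)\ge1$ when $|\zeta|\le1$ and $\tau\le1$. Together with (3.6), it gives $M\le C+CM\delta\sqrt T$. Thus $M\le2C$ when $\delta\sqrt T$ is small enough, which is the first assertion. The second is (3.7) with $t=T$ and $z=0$. $\square$
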